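\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\newcommand{\serie}[1]{\{#1_n\}_n}
\newcommand{\sorted}[1]{\{#1_n^\sharp\}_n}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}

\title{Sorting Rules for Complex Diagonal Sequences\\ and their Optimal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real diagonal sequence with a spectral symbol becomes a Generalized Locally Toeplitz (GLT) sequence when its entries are sorted in decreasing order. We ask what can replace this operation for complex entries, and how stable the replacement can be. No total order of the plane works. For entries in the unit disc, we construct a rule that reorders each matrix from its spectrum alone, produces a GLT sequence whenever a spectral symbol exists, and turns $n\times n$ diagonal matrices at a.c.s.\ distance $\ve$ into matrices at distance $O(\sqrt\ve+n^{-1/3})$. Up to an absolute constant, no rule does better for any $n\ge2$ and $0<\ve\le1$. A second rule handles arbitrary complex entries, and is H\"older continuous with the optimal exponent $1/2$ on the diagonal sequences that have a spectral symbol.
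\end{abstract}

\section{Introduction}

Consider a \textit{matrix sequence} $\serie A$, with $A_n\in\C^{n\times n}$. A measurable function $f:[0,1]\to\C$ is a \textit{spectral symbol} of the sequence, written $\serie A\sim_\lambda f$, when
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^nF(\lambda_i(A_n))=\int_0^1F(f(x))\,dx\qquad\forall F\in C_c(\C).
\]
Equivalently, the empirical measures of the eigenvalues converge weakly to the distribution $\mu$ of $f$, which we call the \textit{spectral measure}. One would like to read the eigenvalues as approximate samples of a symbol. To do so they have to be listed in some order, that is, arranged in a diagonal matrix $D_n$.

Barbarino \cite{Diag} made this precise. A diagonal sequence converges \textit{piecewise} to $g$, written $\serie D\rightharpoonup g$, if the piecewise linear functions with values $[D_n]_{i,i}$ at $i/n$, and $0$ at $0$, converge to $g$ in measure. This happens exactly when $\serie D$ is a Generalized Locally Toeplitz (GLT) sequence with symbol $g\otimes1$; see \cite{GS} for the GLT theory. He showed that a real diagonal sequence with a spectral symbol converges piecewise once it is sorted in decreasing order, and observed that the argument stops at complex entries for lack of a natural order.

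It was proved later that a complex diagonal sequence with spectral symbol $f$ can always be permuted into a GLT sequence with symbol $f\otimes1$ (\cite{Meas}; see also \cite[Lemma 3.15]{Unif}). Those permutations, however, are chosen with the symbol in hand. The decreasing order needs only the matrix, and it reacts mildly to perturbations. We ask whether complex spectra admit a procedure with these two features. A related difficulty arises in computations, where complex eigenvalues are ordered by ad hoc strategies \cite{EV}.

\medskip

A \textit{sorting rule} on $K\subseteq\C$ is a map $D\mapsto D^\sharp$, defined on the diagonal matrices of all sizes with entries in $K$, such that $D^\sharp$ is a reordering of $D$ and
\[
(PDP^T)^\sharp=D^\sharp\qquad\text{for every permutation matrix }P.
\]
The rule is \textit{convergent} if $\sorted D$ converges piecewise whenever $\serie D$ has entries in $K$ and has a spectral symbol. Each total order on $K$ defines a rule, and in Section 2 we show that these rules are essentially confined to the line.

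\begin{theorem*}
A compact set $K\subseteq\C$ has a total order that defines a convergent rule if and only if it is homeomorphic to a subset of $\R$. In particular, no total order on $\C$, or on the unit circle, defines a convergent rule.
\end{theorem*}

We measure stability in the distance of the \textit{Approximating Classes of Sequences} (a.c.s.). If $N_r(A)$ is the number of singular values of $A\in\C^{n\times n}$ greater than $r$, then
\[
p(A)=\min_{r\ge0}\Big\{r+\frac{N_r(A)}n\Big\},\qquad d_{acs}(\serie A,\serie B)=\limsup_{n\to\infty}p(A_n-B_n).
\]
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm. The letter $C$ denotes absolute constants. The next two results are proved in Section 4.

\begin{theorem*}
There is a convergent rule on the closed unit disc such that, for all $n\times n$ diagonal matrices $D,E$ with entries in the disc and all $r>0$,
\[
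N_r(D^\sharp-E^\sharp)\le C\Big(\frac{\|D-E\|_1}r+\frac1{r^2}\Big),\qquad
p(D^\sharp-E^\sharp)\le C\Big(\sqrt{p(D-E)}+n^{-1/3}\Big).
\]
\end{theorem*}

\begin{theorem*}
There is a convergent rule on $\C$ such that, for all diagonal sequences $\serie D,\serie E$ that have spectral symbols,
\[
d_{acs}(\sorted D,\sorted E)\le C\sqrt{d_{acs}(\serie D,\serie E)}.
\]
\end{theorem*}

The left hand sides do not change when $E$ is reordered. So a single ordering, chosen for each spectrum separately, is compared with the best matching of every pair of spectra. In Section 5 we show that both estimates for the a.c.s.\ distance are sharp.

\begin{theorem*}
For every rule on the closed unit disc, every $n\ge2$ and every $0<\ve\le1$, there are $n\times n$ diagonal matrices $D,E$ with entries in the disc such that
\[
p(D-E)\le\|D-E\|\le\ve,\qquad p(D^\sharp-E^\sharp)\ge\tfrac1{32}\big(\sqrt\ve+n^{-1/3}\big).
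\]
\end{theorem*}

We also show there that the decreasing order is itself no better than $\frac12$-H\"older on bounded real sequences, and that it is not uniformly continuous on all real sequences with a symbol.

\medskip

The closest earlier results concern probability measures instead of $n$ points. Blackwell and Dubins \cite{BD} chose a random variable for every law, continuously in the law. Together with \cite{Meas}, this can be used to obtain a convergent rule, without any estimate. Quantitative choices were found by Kleinberg and Tardos \cite{KT}, Charikar \cite{Ch}, and Li and Anantharam \cite{LA}. In particular, \cite[Theorem 6]{LA} gives a choice that is Lipschitz for the transport cost $|z-w|^q$, $0<q<1$, and this yields every H\"older exponent below $1/2$ for laws on the disc. We take from these works the idea of locating a point through finer and finer scales, and our asymptotic estimate is close in spirit to theirs. Their constructions use a nonatomic probability space, so they do not permute $n$ given numbers.

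For $n$ labelled objects and the discrete metric, there is an assignment in which one change of the data alters polylogarithmically many labels \cite{BK}. That bound does not take the size of the displacements into account. The impossibility of a continuous ordering of points in the plane is classical, and is discussed in \cite{DLS}. The main contributions here are the estimate at finite $n$, free of logarithms and valid at all scales for one rule, and the matching lower bound.

\section{Diagonal Matrices and Total Orders}

We first collect what is needed about the a.c.s.\ distance and piecewise convergence, and then settle the case of total orders.

\subsection{Distance and Convergence}

For a diagonal matrix, $N_r$ counts the entries of modulus greater than $r$. Given diagonal matrices $D,E$ of size $n$, put
\[
\Delta(D,E)=\sum_{j=1}^n\min\{1,|[D-E]_{j,j}|\}.
\]
The definition of $p$ gives at once
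\begin{equation}\label{basic}
\Delta(D,E)\le\min\{\|D-E\|_1,\ n\,p(D-E)\},\qquad p(D)\ge\min\Big\{r,\frac{N_r(D)}n\Big\}\quad\forall r>0.
\end{equation}
By \cite[Theorems 3.1 and 3.2]{Diag}, for a diagonal sequence and a measurable $g:[0,1]\to\C$,
\[
\serie D\sim_{GLT}g\otimes1\iff\serie D\rightharpoonup g\implies\serie D\sim_\lambda g.
\]
Hence a convergent rule sends a sequence with spectral symbol $f$ to a GLT sequence, whose limit $g$ has the same distribution $\mu$ as $f$. This $g$ depends only on $\mu$. Indeed, two sequences with spectral measure $\mu$ can be merged, by using one for even $n$ and the other for odd $n$, and the merged sequence has spectral measure $\mu$ too. Thus every convergent rule defines a substitute for the decreasing rearrangement.

The \textit{step function} of $D_n$ is the function $s_n$ equal to $[D_n]_{i,i}$ on $(\frac{i-1}n,\frac in]$.

\begin{lemma}\label{step}
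If $s_n\to g$ in measure, then $\serie D\rightharpoonup g$.
\end{lemma}
\begin{proof}
At $x>1/n$, the linear interpolant differs from $s_n(x)$ by at most $|s_n(x)-s_n(x-1/n)|$. This tends to zero in measure, since $s_n\to g$ and $g(x)-g(x-1/n)\to0$ in measure.
\end{proof}

\subsection{Total Orders}

A total order defines the rule that lists the entries from the largest to the smallest. We use Debreu's theorem \cite{De}: if a total order $\prec$ on a second countable space has open sets $\{w:w\prec z\}$ and $\{w:z\prec w\}$ for all $z$, then there is a continuous real function $h$ with $w\prec z\iff h(w)<h(z)$.

\begin{theorem}
A compact set $K\subseteq\C$ has a total order that defines a convergent rule if and only if it is homeomorphic to a subset of $\R$.
\end{theorem}
\begin{proof}
Suppose that $\prec$ defines a convergent rule, and let $w\prec z$. We claim that $w'\prec z'$ for all $w',z'\in K$ close enough to $w,z$. If not, there are $z_n\to z$ and $w_n\to w$ with $z_n\preceq w_n$. For even $n$, let half of the entries of $D_n$ be $z$ and the others $w$. For odd $n$, let $\lfloor n/2\rfloor$ entries be $z_n$ and the others $w_n$. The sequence has spectral measure $(\delta_z+\delta_w)/2$. On $(0,1/2)$, the interpolants of $D_n^\sharp$ tend to $z$ along even $n$ and to $w$ along odd $n$, a contradiction. The claim lets us apply Debreu's theorem, and the continuous injection $h$ is an embedding because $K$ is compact.

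Conversely, order $K$ through an embedding $h:K\to\R$. If $\serie D$ has a spectral symbol, then the empirical measures of $h(D_n)$ converge weakly. The step functions of $h(D_n^\sharp)$ are the corresponding decreasing quantile functions, so they converge almost everywhere. Apply $h^{-1}$ and Lemma \ref{step}.
\end{proof}

A convergent rule on $\C$ restricts to one on the unit circle, so no total order on $\C$ defines a convergent rule.

\section{Labels}

Our rules attach a different \textit{label} from $I_n=\{0,\dots,n-1\}$ to each eigenvalue, by splitting sets of labels repeatedly. If a set is cut into $M$ intervals, the replacement of one label can move all the cuts, and errors grow by a factor of order $M$ at each step. We avoid this by shuffling the labels before each cut according to a new digit, as in the van der Corput sequence. From now on
\[
b=20,\qquad\beta=b^2/2=200,\qquad M=(2b+1)^2=1681.
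\]
What matters about these numbers is that $\beta<b^2$ and $1+2M/\beta<18<b$.

\subsection{Runs and Cuts}

For $\ell\ge0$, let $\prec_\ell$ be the order on $I_n$ that compares first the remainders modulo $\beta^{\ell+1}$, and then the labels themselves. The sets
\[
Q_d=\{i\in I_n:\lfloor i/\beta^\ell\rfloor\equiv d\pmod\beta\},\qquad d=0,\dots,\beta-1,
\]
are consecutive segments for this order. An \textit{$\ell$-run} of $S\subseteq I_n$ is a maximal arithmetic progression with difference $\beta^\ell$ contained in $S$. The number of $\ell$-runs is
\[
\rho_\ell(S)=|\{i\in S:i+\beta^\ell\notin S\}|.
\]

\begin{lemma}\label{runs}
Let $S,T\subseteq I_n$.
\begin{enumerate}
\item Both $\rho_\ell(S\cup T)$ and $\rho_\ell(S\setminus T)$ are at most $\rho_\ell(S)+\rho_\ell(T)$.
\item $\big||S\cap Q_d|-|S|/\beta\big|\le\rho_\ell(S)$ for every $d$.
\item If $(S,\prec_\ell)$ is cut into $m$ consecutive segments $S_k$, then $\sum_k\rho_{\ell+1}(S_k)\le\beta\rho_\ell(S)+m$.
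\end{enumerate}
\end{lemma}
\begin{proof}
The last element of a run of $S\cup T$ ends a run of $S$ or of $T$. If $i$ ends a run of $S\setminus T$, then either $i$ ends a run of $S$, or $i+\beta^\ell$ begins a run of $T$. This proves 1. An $\ell$-run visits the sets $Q_d$ cyclically, and this proves 2.

Each $\ell$-run is the union of at most $\beta$ progressions with difference $\beta^{\ell+1}$, so $\rho_{\ell+1}(S)\le\beta\rho_\ell(S)$. The labels $i$ and $i+\beta^{\ell+1}$ are adjacent for $\prec_\ell$, so each cut separates at most one such pair. This proves 3.
\end{proof}

The gain from the shuffle is the factor $1/\beta$ in the next estimate.

\begin{lemma}\label{cut}
Cut $(S,\prec_\ell)$ and $(S',\prec_\ell)$ into consecutive, possibly empty, segments $S_1,\dots,S_M$ and $S'_1,\dots,S'_M$. Put
\[
\gamma=\sum_{k=1}^M\big||S_k|-|S'_k|\big|,\qquad\rho=\rho_\ell(S)+\rho_\ell(S').
\]
The number of labels of $S\cap S'$ that lie in segments with different indices is at most
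\[
M\Big(2\gamma+\frac{|S\triangle S'|}\beta+\beta\rho\Big).
\]
\end{lemma}
\begin{proof}
An initial segment of $(I_n,\prec_\ell)$ has the form $J=Q_0\cup\dots\cup Q_{d-1}\cup J_0$, with $d\le\beta-1$ and $J_0\subseteq Q_d$. Since $||S|-|S'||\le\gamma$, Lemma \ref{runs} gives
\[
\big||S\cap Q_c|-|S'\cap Q_c|\big|\le\frac\gamma\beta+\rho\qquad\forall c,
\]
\[
\big||S\cap J_0|-|S'\cap J_0|\big|\le\max\big\{|(S\setminus S')\cap Q_d|,\ |(S'\setminus S)\cap Q_d|\big\}\le\frac{|S\triangle S'|}\beta+\rho.
\]
Adding these, we get for every initial segment $J$
\[
\big||S\cap J|-|S'\cap J|\big|\le\Theta:=\gamma+\frac{|S\triangle S'|}\beta+\beta\rho.
\]
Fix $k$, and write $S_1\cup\dots\cup S_k=S\cap J$ and $S'_1\cup\dots\cup S'_k=S'\cap J'$, with $J,J'$ initial segments. By symmetry, assume $J\subseteq J'$. A label of $S\cap S'$ that belongs to only one of the two unions lies in $S'\cap(J'\setminus J)$. This set has cardinality
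\[
\big(|S'\cap J'|-|S\cap J|\big)+\big(|S\cap J|-|S'\cap J|\big)\le\gamma+\Theta.
\]
Every label counted in the statement occurs in this way for some $k$, so it remains to sum over $k$.
\end{proof}

\subsection{Positions on the Diagonal}

The sets produced by these cuts oscillate, so the natural order of the labels would not lead to piecewise convergence. We correct this with one permutation for each $n$. For $h\ge1$ let
\[
\kappa_h(i)=\big(\lfloor2^hi/n\rfloor,\ i\bmod\beta^h\big).
\]
List $I_n$ in the lexicographic order of $(\kappa_1(i),\kappa_2(i),\dots)$, where pairs are also compared lexicographically. The \textit{position} of a label is its rank in this list. For $S\subseteq I_n$, let $\widehat S$ be the union of the intervals $(\frac{k-1}n,\frac kn]$ over the positions $k$ of the labels in $S$.

A sequence of sets $S^{(n)}\subseteq I_n$ is \textit{regular} if the indicator functions of $\widehat{S^{(n)}}$ converge in $L^1$. Regularity is preserved by finite unions, intersections and differences. By completeness of $L^1$, it is also preserved by approximation: $S^{(n)}$ is regular if for each $\eta>0$ there is a regular $T^{(n)}$ with $\limsup_n|S^{(n)}\triangle T^{(n)}|/n\le\eta$.

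\begin{lemma}\label{regular}
\begin{enumerate}
\item If the indicator functions of $\bigcup_{i\in S^{(n)}}[\frac in,\frac{i+1}n)$ converge in $L^1$, then $S^{(n)}$ is regular.
\item Fix $\ell$. If $S^{(n)}$ is regular, $T^{(n)}$ is an initial segment of $(S^{(n)},\prec_\ell)$, and $|T^{(n)}|/n$ converges, then $T^{(n)}$ is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $h$. Each of the $(2\beta)^h$ possible values of $\kappa_h$ is taken by $n/(2\beta)^h+O(1)$ labels. Since $\kappa_h$ determines $\kappa_1,\dots,\kappa_{h-1}$, these level sets are consecutive segments of the list, in an order independent of $n$. So each of them is regular. Taking unions, the residue classes modulo $\beta^h$ are regular, and so are the sets $\{i:i/n\in G\}$ with $G$ a finite union of dyadic intervals. Part 1 follows by approximation.

For $s\in[0,1]$, let $J^{(n)}(s)$ consist of the first $\lfloor sn\rfloor$ labels for $\prec_\ell$. Up to a number of labels bounded in $n$, it is the union of some residue classes modulo $\beta^{\ell+1}$ and of the labels $i<tn$ in one more class, where the classes and $t$ do not depend on $n$. It is therefore regular. The function
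\[
g(s)=\lim_{n\to\infty}\frac{|S^{(n)}\cap J^{(n)}(s)|}n
\]
is $1$-Lipschitz and goes from $0$ to $\lim_n|S^{(n)}|/n$. Choose $s$ with $g(s)=\lim_n|T^{(n)}|/n$. The sets $T^{(n)}$ and $S^{(n)}\cap J^{(n)}(s)$ are nested and their cardinalities differ by $o(n)$. Hence $T^{(n)}$ is regular.
\end{proof}

\section{The Sorting Rules}

The labels travel through finer and finer grids until they reach the eigenvalues. An integer flow says how many labels follow each edge, and the cuts of Section 3 say which ones.

\subsection{Construction}

The \textit{nodes} of level $\ell\ge0$ are the points of $V_\ell=b^{-\ell}(\Z+\ii\Z)$. Nodes of different levels are regarded as distinct. The \textit{children} of $u\in V_\ell$ are the $M$ nodes $v\in V_{\ell+1}$ with $|v-u|_\infty\le b^{-\ell}$, where $|z|_\infty=\max\{|\Re z|,|\Im z|\}$. With $\tau(t)=\max\{0,1-|t|\}$, put
\[
\phi_u(z)=\tau\big(b^\ell\Re(z-u)\big)\,\tau\big(b^\ell\Im(z-u)\big),\qquad u\in V_\ell.
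\]
On each level these functions sum to $1$, and at most four of them are nonzero at any point. For $u\in V_\ell$ and $v\in V_{\ell+1}$, the product $\phi_u\phi_v$ vanishes unless $v$ is a child of $u$. From $\sum_{k\in\Z}|\tau(s-k)-\tau(t-k)|\le2|s-t|$ we obtain
\begin{equation}\label{lip}
\sum_{u\in V_\ell}|\phi_u(z)-\phi_u(w)|\le3b^\ell\min\{1,|z-w|\},
\end{equation}
and consequently
\begin{equation}\label{lip2}
\sum_{u\in V_\ell,\ v\in V_{\ell+1}}|\phi_u(z)\phi_v(z)-\phi_u(w)\phi_v(w)|\le4b^{\ell+1}\min\{1,|z-w|\}.
\end{equation}

Let $D$ have entries $z_1,\dots,z_n$, listed lexicographically, and let $L$ be the least integer with $b^{2L}\ge n$. Consider the following flow:
\begin{itemize}
\item from a source to $u\in V_0$, the amount $x_u=\sum_j\phi_u(z_j)$;
\item from $u\in V_\ell$, $\ell<L$, to its child $v$, the amount $x_{uv}=\sum_j\phi_u(z_j)\phi_v(z_j)$;
\item from $v\in V_L$ to the index $j$, the amount $\phi_v(z_j)$;
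\item from each index $j$ to a sink, the amount $1$.
\end{itemize}
The flow is conserved at every node and every index, and only finitely many edges carry a positive amount. By the integrality theorem for flows \cite[Chapter 11]{Sch}, a real flow in a finite network can be turned into an integer flow by rounding the amount on each edge up or down. Fix one such rounding for each spectrum, and call $a_u$ and $a_{uv}$ the rounded values of $x_u$ and $x_{uv}$. The last edges still carry $1$, so $\sum_{u\in V_0}a_u=n$.

Start from a \textit{first partition} $(S_u)_{u\in V_0}$ of $I_n$ with $|S_u|=a_u$, which will be specified below and depends only on the numbers $a_u$. Suppose that the sets $S_u$ of level $\ell<L$ are known. Cut $(S_u,\prec_\ell)$ into consecutive segments $S_{uv}$ of sizes $a_{uv}$, taking the children $v$ in lexicographic order, and put
\[
S_v=\bigcup_uS_{uv},\qquad v\in V_{\ell+1}.
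\]
Conservation of the flow makes every step possible. Finally, give the labels of $S_v$, $v\in V_L$, in increasing order to the indices $j$ that receive one unit from $v$. The matrix $D^\sharp$ has $z_j$ in the position of its label. It depends only on the spectrum of $D$, so we have defined a sorting rule.

If $u\in V_\ell$ and the label of $z_j$ is in $S_u$, then $|z_j-u|_\infty\le b^{-\ell}+\dots+b^{-L}\le2b^{-\ell}$. Therefore
\begin{equation}\label{near}
|z_j-u|\le3b^{-\ell}.
\end{equation}

Let $m_\ell$ be the number of edges from $V_\ell$ to $V_{\ell+1}$ with $x_{uv}>0$, and let $R_\ell=\sum_{u\in V_\ell}\rho_\ell(S_u)$. Given a second matrix $E$ of size $n$, we mark its quantities with a prime. We denote by $e_\ell$ the number of labels whose nodes of level $\ell$ for $D$ and for $E$ are different.

\begin{lemma}\label{rec}
For $0\le\ell\le L$ we have $N_{6b^{-\ell}}(D^\sharp-E^\sharp)\le e_\ell$. For $0\le\ell<L$ we have
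\[
R_{\ell+1}\le\beta R_\ell+m_\ell,\qquad
e_{\ell+1}\le18e_\ell+C\big(b^\ell\Delta(D,E)+m_\ell+m'_\ell+R_\ell+R'_\ell\big).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{near}, since the position of a label is the same for both matrices. The second follows from parts 1 and 3 of Lemma \ref{runs}, because at most $m_\ell$ segments $S_{uv}$ are nonempty.

A label counted by $e_{\ell+1}$ is either counted by $e_\ell$, or lies in some $S_u\cap S'_u$ and is sent to two different children of $u$. Apply Lemma \ref{cut} at each $u\in V_\ell$. Since $\sum_u|S_u\triangle S'_u|=2e_\ell$, we get
\[
e_{\ell+1}\le\Big(1+\frac{2M}\beta\Big)e_\ell+2M\sum_{u,v}|a_{uv}-a'_{uv}|+M\beta(R_\ell+R'_\ell).
\]
The numbers $x_{uv}$ do not depend on the order of the entries, so we can compare them by pairing $[D]_{j,j}$ with $[E]_{j,j}$ in \eqref{lip2}. Rounding changes only the positive amounts, each by less than $1$. Hence
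\[
\sum_{u,v}|a_{uv}-a'_{uv}|\le4b^{\ell+1}\Delta(D,E)+m_\ell+m'_\ell.\qedhere
\]
\end{proof}

\begin{lemma}\label{conv}
Let $\serie D$ have spectral measure $\mu$. If, for every $u\in V_0$, the sets $S_u$ form a regular sequence as $n$ varies, then $\sorted D$ converges piecewise.
\end{lemma}
\begin{proof}
Since $L\to\infty$, each level is defined for all large $n$. For a fixed edge, $a_{uv}/n\to\int\phi_u\phi_v\,d\mu$. If $S_u$ is regular, then by Lemma \ref{regular} so are the unions of its first $k$ segments, and so are their differences $S_{uv}$. Each node is a child of finitely many nodes. By induction, $S_u$ is regular for every node $u$.

Fix $\ell$. The limits of the sets $\widehat{S_u}$, $u\in V_\ell$, are disjoint up to null sets. Their measures are $\int\phi_u\,d\mu$, which sum to $1$. So the function equal to $u$ on $\widehat{S_u}$ converges in measure as $n\to\infty$. By \eqref{near}, it is uniformly within $3b^{-\ell}$ of the step function of $D_n^\sharp$. As $\ell$ is arbitrary, these step functions form a Cauchy sequence in measure, and Lemma \ref{step} applies.
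\end{proof}

\subsection{The First Partition}

If the entries are in the unit disc, the flow visits only nodes with $|u|_\infty\le1$, and nine of them are in $V_0$. The \textit{disc rule} takes as first partition nine consecutive intervals of $I_n$, of lengths $a_u$, in the lexicographic order of $u$.

In the whole plane there is no bound on the number of nodes of level $0$. Here we use the known coupling by exponential clocks (see \cite{AS,LA}), whose short proof we include. Let $\xi_u$, $u\in V_0$, be independent standard exponential variables on $[0,1)$ with the Lebesgue measure. Given a probability vector $\alpha$ on $V_0$, let $T_\alpha(t)$ be the node that minimizes $\xi_u(t)/\alpha_u$ among those with $\alpha_u>0$. It is defined almost everywhere and has distribution $\alpha$.

\begin{lemma}\label{clock}
$\meas\{T_\alpha\ne T_{\alpha'}\}\le\|\alpha-\alpha'\|_{\ell^1}$.
\end{lemma}
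\begin{proof}
Put $\theta=\frac12\|\alpha-\alpha'\|_{\ell^1}$. If $\alpha_u\alpha'_u>0$, conditioning on $\xi_u$ gives
\[
\meas\{T_\alpha=T_{\alpha'}=u\}=\Big(\sum_v\max\Big\{\frac{\alpha_v}{\alpha_u},\frac{\alpha'_v}{\alpha'_u}\Big\}\Big)^{-1}\ge\frac{\min\{\alpha_u,\alpha'_u\}}{1+\theta}.
\]
The sum over $u$ is at least $(1-\theta)/(1+\theta)\ge1-2\theta$.
\end{proof}

Given a partition of $I_n$ indexed by $V_0$, let $U_n(t)$ be the node that holds the label $\lfloor nt\rfloor$. Write $a=(a_u)_{u\in V_0}$. Among the finitely many partitions with $|S_u|=a_u$, the \textit{plane rule} takes one that minimizes the cost
\[
\meas\{U_n\ne T_{a/n}\}+\frac{R_0}n,
\]
with ties broken in a fixed way.

\begin{lemma}\label{first}
Let $\serie D$ have spectral measure $\mu$, and put $\alpha_u=\int\phi_u\,d\mu$ for $u\in V_0$. For the plane rule, $\meas\{U_n\ne T_\alpha\}\to0$. Moreover $m_\ell=o(n)$ and $R_\ell=o(n)$ for every fixed $\ell$.
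\end{lemma}
\begin{proof}
The probability vectors $a/n$ converge to $\alpha$ entrywise, hence in $\ell^1$. By Lemma \ref{clock}, $\meas\{T_{a/n}\ne T_\alpha\}\to0$.

Given $\eta>0$, take a function $G:[0,1)\to V_0$ that is constant on finitely many intervals and equals $T_\alpha$ outside a set of measure $\eta$. Give the label $i$ to the node $G(i/n)$. This partition has a bounded number of $0$-runs, and agrees with $T_{a/n}$ outside a set of measure $\eta+o(1)$. Since $T_{a/n}$ has distribution $a/n$, we can reach the sizes $a_u$ by moving at most $(\eta+o(1))n$ labels. Each move increases the cost by at most $3/n$. So the minimal cost is at most $4\eta+o(1)$ for every $\eta$, and tends to zero. This proves the first claim and $R_0=o(n)$.

Now fix $\ell$. The eigenvalues in a fixed disc contribute a bounded number of edges to $m_\ell$, and every other eigenvalue contributes at most $16$. The empirical measures are tight, so $m_\ell=o(n)$. Lemma \ref{rec} then gives $R_\ell=o(n)$ by induction.
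\end{proof}

\subsection{Main Results}

The estimates now come from solving the recurrences of Lemma \ref{rec}.

\begin{theorem}\label{disc}
The disc rule is convergent. For all $n\times n$ diagonal matrices $D,E$ with entries in the closed unit disc, and all $r>0$,
\[
N_r(D^\sharp-E^\sharp)\le C\Big(\frac{\|D-E\|_1}r+\frac1{r^2}\Big),\qquad
p(D^\sharp-E^\sharp)\le C\Big(\sqrt{p(D-E)}+n^{-1/3}\Big).
\]
\end{theorem}
\begin{proof}
For a sequence with a spectral symbol, the endpoints of the nine intervals, divided by $n$, converge. So Lemmas \ref{regular} and \ref{conv} show that the rule is convergent.

Write $\Delta=\Delta(D,E)$. The flow visits at most $(2b^\ell+1)^2$ nodes of level $\ell$, so $m_\ell\le9Mb^{2\ell}$. Since $R_0\le9$ and $\beta<b^2$, Lemma \ref{rec} gives $R_\ell\le Cb^{2\ell}$. The same bounds hold for $m'_\ell$ and $R'_\ell$. By \eqref{lip}, each of the eight cuts of the first partition moves by at most $\sum_u|a_u-a'_u|\le3\Delta+18$. Thus
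\[
e_0\le C(\Delta+1),\qquad e_{\ell+1}\le18e_\ell+C(b^\ell\Delta+b^{2\ell}).
\]
Since $18<b$, it follows that
\[
e_\ell\le C(b^\ell\Delta+b^{2\ell})\qquad\forall\ell\le L.
\]
We may assume $r<2$, as otherwise $N_r(D^\sharp-E^\sharp)=0$. Let $\ell$ be the least integer with $6b^{-\ell}\le r$, so that $b^\ell<6b/r$. If $\ell\le L$, then $N_r(D^\sharp-E^\sharp)\le e_\ell$. If $\ell>L$, then $N_r(D^\sharp-E^\sharp)\le n\le b^{2\ell}$. In both cases
\[
N_r(D^\sharp-E^\sharp)\le C\Big(\frac\Delta r+\frac1{r^2}\Big).
\]
By \eqref{basic}, this gives the first estimate. With $\ve=p(D-E)$, it also gives
\[
p(D^\sharp-E^\sharp)\le r+C\Big(\frac\ve r+\frac1{nr^2}\Big)\qquad\forall r>0.
\]
The choice $r=\sqrt\ve+n^{-1/3}$ proves the second one.
\end{proof}

\begin{theorem}\label{plane}
The plane rule is convergent. For all complex diagonal sequences $\serie D,\serie E$ that have spectral symbols,
\[
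d_{acs}(\sorted D,\sorted E)\le C\sqrt{d_{acs}(\serie D,\serie E)}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{first} and part 1 of Lemma \ref{regular}, the sets of the first partition are regular. So the rule is convergent by Lemma \ref{conv}.

Let $\ve=d_{acs}(\serie D,\serie E)\le1$. By \eqref{basic}, $\limsup_n\Delta(D_n,E_n)/n\le\ve$. If $\alpha,\alpha'$ are the vectors of Lemma \ref{first} for the two sequences, then \eqref{lip} gives $\|\alpha-\alpha'\|_{\ell^1}\le3\ve$. Lemmas \ref{clock} and \ref{first} imply $\limsup_ne_0/n\le3\ve$. For fixed $\ell$, the terms $m_\ell,m'_\ell,R_\ell,R'_\ell$ in Lemma \ref{rec} are $o(n)$, so
\[
\limsup_{n\to\infty}\frac{e_{\ell+1}}n\le18\limsup_{n\to\infty}\frac{e_\ell}n+Cb^\ell\ve.
\]
Hence $\limsup_ne_\ell/n\le Cb^\ell\ve$, and
\[
d_{acs}(\sorted D,\sorted E)\le6b^{-\ell}+Cb^\ell\ve\qquad\forall\ell\ge0.
\]
If $\ve=0$, let $\ell\to\infty$. Otherwise choose $\ell$ with $b^{-\ell-1}<\sqrt\ve\le b^{-\ell}$.
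\end{proof}

\section{Optimality}

Half a turn exchanges two opposite eigenvalues and restores the spectrum, so every rule has to jump along the way. We use this in two forms, one for each term of the bound. The rules in this section are arbitrary, and need not be convergent or measurable.

\subsection{Rotating Eigenvalues}

The first form rotates two eigenvalues of high multiplicity.

\begin{lemma}\label{two}
Given a rule on the closed unit disc, $n\ge2$ and $0<\ve\le1$, there are $n\times n$ diagonal matrices $D,E$ with entries in the disc such that $\|D-E\|\le\ve$ and $p(D^\sharp-E^\sharp)\ge\sqrt\ve/8$.
\end{lemma}
\begin{proof}
Put $H=\lceil4/\sqrt\ve\rceil$, $r=1/H$ and $m=\lfloor n/2\rfloor$. For $k=0,\dots,H$, let $D^{(k)}$ have $m$ entries $re^{\ii\pi k/H}$, then $m$ entries $-re^{\ii\pi k/H}$, and a last entry $1$ if $n$ is odd. Then
\[
\|D^{(k+1)}-D^{(k)}\|\le\pi r/H\le\min\{\ve,\pi r/4\}.
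\]
Distinct eigenvalues of $D^{(k)}$ are at least $2r$ apart. So, in passing from $(D^{(k)})^\sharp$ to $(D^{(k+1)})^\sharp$, an entry of modulus $r$ either rotates by $\pi/H$ or changes by more than $r$. No entry can rotate at all the $H$ steps, because $(D^{(H)})^\sharp=(D^{(0)})^\sharp$. Each of the $2m$ entries that start with modulus $r$ therefore changes by more than $r$ at some step, and at one step at least $2m/H$ of them do so. For this step, \eqref{basic} gives
\[
p\big((D^{(k+1)})^\sharp-(D^{(k)})^\sharp\big)\ge\min\Big\{\frac1H,\frac{2m}{nH}\Big\}\ge\frac2{3H}\ge\frac{2\sqrt\ve}{15}.\qedhere
\]
\end{proof}

The second form rotates many pairs independently, and forces half of them to jump at once. We need a standard fact of Borsuk--Ulam type. Let $G:\R^k\to\R^k$ be continuous, and suppose that each $G_j$ changes sign when $\pi$ is added to $\theta_j$ and is $\pi$-periodic in the other variables. Then $G$ has a zero. Indeed, $G$ is a section of $\Lambda_1\oplus\dots\oplus\Lambda_k$ over $(\R/\pi\Z)^k$, where $\Lambda_j$ is the M\"obius bundle of the $j$-th circle. The top Stiefel--Whitney class $w_1(\Lambda_1)\cdots w_1(\Lambda_k)$ is nonzero, so every section vanishes somewhere \cite[\S4]{MS}.

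\begin{lemma}\label{many}
Let $r>0$, let $1\le k\le n/2$, and let $c_0,\dots,c_k\in\C$ be at least $4r$ apart. Consider a rule on a set $K$ that contains the closed discs of radius $r$ around these points. For every $\ve>0$ there are $n\times n$ diagonal matrices $D,E$ with entries in $K$ such that
\[
\|D-E\|\le\ve,\qquad N_r(D^\sharp-E^\sharp)\ge k/2.
\]
\end{lemma}
\begin{proof}
For $\theta\in\R^k$, let $D(\theta)$ have the entries $z_j^\pm(\theta)=c_j\pm re^{\ii\theta_j}$, $j=1,\dots,k$, in a fixed order, followed by $n-2k$ copies of $c_0$. Put $\sigma_j(\theta)=1$ if $z_j^+(\theta)$ comes before $z_j^-(\theta)$ on the diagonal of $D(\theta)^\sharp$, and $\sigma_j(\theta)=-1$ otherwise. Adding $\pi$ to $\theta_j$ does not change the spectrum. So it reverses $\sigma_j$ and preserves the other signs.

Take an integer $H\ge4$ with $\pi r/H\le\ve$, and let $G$ be the multilinear interpolant of $\sigma=(\sigma_1,\dots,\sigma_k)$ on the grid $(\pi/H)\Z^k$. It has the same symmetries as $\sigma$, so it has a zero. The interpolation weights at this zero form a probability distribution on the vertices of one cube of the grid, under which every $\sigma_j$ has mean zero. For two independent vertices with this distribution, the expected number of different signs is $k/2$. Hence there are vertices $\theta,\theta'$ of the cube with $\sigma_j(\theta)\ne\sigma_j(\theta')$ for at least $k/2$ indices $j$.

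Set $D=D(\theta)$ and $E=D(\theta')$, so that $\|D-E\|\le\pi r/H\le\ve$. For each of those indices $j$, there is a sign such that the position of $z_j^\pm(\theta)$ in $D^\sharp$ is not the position of $z_j^\pm(\theta')$ in $E^\sharp$. All the other eigenvalues of $E$ are at distance at least $2r-\pi r/H>r$ from $z_j^\pm(\theta)$. Different indices $j$ give different positions, and the claim follows.
\end{proof}

\begin{theorem}
Fix any sorting rule on the closed unit disc, and let $0<\ve\le1$.
\begin{enumerate}
\item For every $n\ge2$ there are $n\times n$ diagonal matrices with entries in the disc such that
\[
\|D-E\|\le\ve,\qquad p(D^\sharp-E^\sharp)\ge\tfrac1{32}\big(\sqrt\ve+n^{-1/3}\big).
\]
\item There are diagonal sequences with entries in the disc and with spectral symbols such that
\[
\|D_n-E_n\|\le\ve\quad\forall n,\qquad d_{acs}(\sorted D,\sorted E)\ge\sqrt\ve/8.
\]
\end{enumerate}
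Moreover, for any sorting rule on $\C$ there are diagonal sequences with $\|D_n-E_n\|\to0$ and $d_{acs}(\sorted D,\sorted E)\ge1/4$.
\end{theorem}
\begin{proof}
Let $m=\lfloor n^{1/3}\rfloor\ge n^{1/3}/2$, $r=1/(4m)$ and $k=\lceil m^2/2\rceil$, so that $2k\le n$. Choose $c_0,\dots,c_k$ among the $(m+1)^2$ points of the grid of step $1/m$ in the square $|z|_\infty\le1/2$. The discs of radius $r$ around them lie in the unit disc. Lemma \ref{many} and \eqref{basic} give a pair with $\|D-E\|\le\ve$ and
\[
p(D^\sharp-E^\sharp)\ge\min\Big\{\frac1{4m},\frac{m^2}{4n}\Big\}\ge\frac{n^{-1/3}}{16}.
\]
The better of this pair and the pair of Lemma \ref{two} proves 1.

In the proof of Lemma \ref{two}, the number $H$ does not depend on $n$. So one step $k$ works for infinitely many $n$. Use the matrices $D^{(k)}$ and $D^{(k+1)}$ of this step for all $n$. Each of the two sequences has a spectral measure with two atoms, and this proves 2.

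For the last claim, apply Lemma \ref{many} with $r=1$, $c_j=4j$, $k=\lfloor n/2\rfloor$ and $\ve=1/n$.
\end{proof}

The last claim shows that boundedness cannot simply be dropped from Theorem \ref{disc}, nor the existence of symbols from Theorem \ref{plane}.

\subsection{Comparison with the Decreasing Order}

For real diagonal matrices, the decreasing order $D\mapsto D^\downarrow$ does not increase the trace norm distance. Hence
\[
N_r(D^\downarrow-E^\downarrow)\le\frac{\|D-E\|_1}r.
\]
Theorem \ref{disc} extends this inequality to the disc, at the price of a constant factor and of the term $r^{-2}$. Lemma \ref{many} shows that every rule on the disc needs a term of this order for small $r$ and $n\ge r^{-2}$.

In the a.c.s.\ distance between sequences with symbols, nothing is lost apart from the constant. To see this, fix $h>0$, an integer $k\ge1$ and $0<\ve\le1/k$. Let
\[
D_n=\diag_{i=1,\dots,n}\big(h\lceil ki/n\rceil\big),
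\]
and obtain $E_n$ by replacing $\lfloor\ve n\rfloor$ of the entries equal to $kh$ with $0$. Both sequences have spectral symbols, and their distance is at most $\ve$. The matrices $D_n^\downarrow$ and $E_n^\downarrow$ differ by $h$ in exactly $k\lfloor\ve n\rfloor$ positions and agree elsewhere, so
\[
d_{acs}(\{D_n^\downarrow\}_n,\{E_n^\downarrow\}_n)=\min\{h,k\ve\}.
\]
For $h=1/k$ and $\ve=1/k^2$, the entries are in $[0,1]$ and this distance is $\sqrt\ve$. For $h=1$ and $\ve=1/k$, it is $1$. Thus the decreasing order is not uniformly continuous on the real diagonal sequences with a spectral symbol, whereas the plane rule is H\"older continuous on all the complex ones.

\end{document}
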